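\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\def\bX{{\bf X}}\def\bY{{\bf Y}}\def\bB{{\bf B}}\def\bE{{\bf E}}\def\bI{{\bf I}}
\def\bP{{\bf P}}\def\bW{{\bf W}}\def\bV{{\bf V}}
\def\bTheta{\boldsymbol{\Theta}}\def\bPi{\boldsymbol{\Pi}}\def\bmu{\boldsymbol{\mu}}
\def\mbR{\mathbb{R}}\def\mbE{\mathbb{E}}\def\mbP{\mathbb{P}}\def\mbB{\mathbb{B}}
\def\trans{^{\top}}

\title{Optimal Inference on Homogeneity in\\ Sparse Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity pursuit shrinks the coefficient vectors of many responses toward $K$ centers. Its benefit depends on the within-group dispersion $H$, the $K$-means cost of the true signals in units of the noise. We study how well $H$ can be learned in Gaussian sparse reduced-rank regression with $m$ responses. For fixed $K$ and rank, we find the shortest length of an honest confidence interval, up to constants, at every level of dispersion, and we construct one interval that attains it at all levels. Nothing is assumed about the separation, sizes or locations of the groups. Apart from a parametric term, the length is $m^{-1/(2K)}$ at exact homogeneity. It then grows like $H^{1/K}$ times an explicit logarithmic factor, and levels off at $1/\log m$, which is also the minimax rate for estimating $H$. With many groups the problem is much harder. If the rank may be as large as $K\ge(\log m)^{3+\epsilon}$, no procedure distinguishes a dispersion that is polynomially small in $K$ from one of order $\log K$, and this order is sharp. Verifying approximate homogeneity therefore requires a number of responses that is exponential in a power of $K$.
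\end{abstract}

\section{Introduction}

Regression models with many responses are often fitted under the premise that the responses form a few groups with similar coefficients. Versions of this idea appear in homogeneity pursuit \citep{ke}, clustered multi-response and multi-task regression \citep{price,duan}, and grouped panel models \citep{bonhomme}. It can be combined with sparsity and low rank \citep{bunea,she}. \citet{dong} place all three structures in one model and allow the groups to be approximate. Their error bound is driven by $\gamma$, the $K$-means cost of the columns of the true coefficient matrix, and homogeneity helps when $\gamma$ is small. Since $\gamma$ is unknown, the bound does not tell an analyst whether a given data set is in this favorable case. They close by asking for a quantitative measure of the differences among the columns, and for inference on those differences.

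Existing inference on latent groups mostly concerns exact groups. \citet{lu} and \citet{patton} test their number in panel models. For finite mixtures, the minimax rates for the mixing measure are known \citep{heinrich,wuyang,doss}. The closest result is that of \citet{gassiat}. For a finite mixture in dimension $d$ with weights bounded below and atoms at distance at least $\Delta$, they show that telling $K+1$ atoms from $K$ takes about $\Delta^{-4K}+d\Delta^{-4}$ observations. These results do not cover a hypothesis under which the groups are only approximate and all $m$ coefficient vectors may be distinct.

A second line of work estimates nonsmooth functionals of many normal means \citep{lepski,cailow}. \citet{kania} study tolerant tests for $\ell_p$ norms and find a regime that interpolates between testing and estimation. The $K$-means cost differs from a norm because it involves a minimum over unknown centers. Deconvolved $K$-means criteria were used by \citet{loustau} to learn centers for smooth latent densities, and the case of noiseless samples is treated in \citet{kmeans}. To our knowledge, no optimal rate was known for inference on the $K$-means cost of latent means with $K\ge2$.

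We make three contributions. First, for fixed $K$ and rank we determine the optimal length of honest intervals for the dispersion at every level, including all logarithmic factors. The optimal rates for estimating the dispersion and for testing exact or approximate homogeneity follow. Second, we construct one interval that attains this length without knowing the level, and that is valid for every design. Third, we show that when $K$ exceeds a power of $\log m$, dispersions below the order $\log K$ cannot be resolved at all, and that a plain $K$-means statistic reaches this limit.

Section \ref{sec:model} introduces the model and the interval. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendix.

\smallskip
\noindent\textbf{Notations.} We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\norm{\bB}_{2,0}$ for the number of nonzero rows. The Fourier transform is $\mathcal Ff(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$, the standard normal density is $\phi$, and $x^+=\max(x,0)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Unless stated otherwise, they depend only on $K$, the rank bound $r$ and the level $\alpha$.

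\section{Problem Formulation}\label{sec:model}

\subsection{Basic model setups}

We observe
\[
\bY=\bX\bB+\sigma\bE\in\mbR^{n\times m},\qquad
\bB\in\mbB_{rs}=\{\bB\in\mbR^{p\times m}:\norm{\bB}_{2,0}\le s,\ {\rm rank}(\bB)\le r\},
\]
where $\bX$ is fixed and $\bE$ has independent $N(0,1)$ entries. The noise level is known, and we rescale so that $\sigma=1$. Covariates with unstructured coefficients can be projected out beforehand. Let $\theta_1,\dots,\theta_m$ be the columns of $\bTheta=\bX\bB$, and put $d=s\log(ep/s)$.

Fix $K\ge2$. For centers $\bmu=(\mu_1,\dots,\mu_K)$, let $\rho_{\bmu}(x)=\min_k\norm{x-\mu_k}$. The \emph{dispersion} is
\begin{equation}\label{eq:H}
H=H(\bTheta)=\min_{\bmu}\frac1m\sum_{j=1}^m\rho_{\bmu}(\theta_j)^2=\min_G\frac1m\norm{\bTheta(\bI-\bPi_G)}_F^2 .
\end{equation}
Here $G$ runs over partitions of the columns into at most $K$ groups, and $\bPi_G$ is the projection that averages within groups.

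\begin{remark}
Let $\gamma$ be the $K$-means cost of the columns of $\bB$, as in \citet{dong}. If $\bX\trans\bX=n\bI$, then $H=n\gamma/(m\sigma^2)$. If the $s$-sparse eigenvalues of $\bX\trans\bX/n$ are bounded above and below, the two sides agree up to constant factors.
\end{remark}

Fix $\alpha\in(0,1/10]$. A possibly randomized interval $I$ is \emph{honest} if $\mbP_{\bB}(H\in I)\ge1-\alpha$ for all $\bB\in\mbB_{rs}$. The optimal length at dispersion $\delta$ is
\[
\Lambda^*(\delta)=\inf\big\{L:\text{some honest $I$ has }\mbP_{\bB}(|I|\le L)\ge1-\alpha\text{ whenever }H\le\delta\big\}.
\]

\subsection{Confidence Interval by Smoothing and Deconvolution}

\subsubsection{Two smooth versions of the loss}

We first work with points $a_1,\dots,a_m\in\mbR^r$. Put $R(\bmu)=m^{-1}\sum_j\rho_{\bmu}(a_j)^2$ and $h=\min_{\bmu}R(\bmu)$. Let $\chi$ be a smooth even probability density supported in $[-1/2,1/2]$, and set $\psi(x)=\prod_{i=1}^r\{\mathcal F\chi(x_i)\}^2$. This is a Schwartz function whose Fourier transform is supported in $[-1,1]^r$. It satisfies $0\le\psi\le1$ and $1-\psi(x)\asymp\min(1,\norm{x}^2)$.

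Let $\xi$ have density proportional to $\psi$. Its coordinates are i.i.d., so $v=\mbE\norm{\xi}^2$ is a fixed multiple of $r$. For an integer $T\ge1$ define
\[
g_{T,\bmu}(x)=\mbE\,\rho_{\bmu}(x+\xi/T)^2,\qquad
f_{T,\bmu}(x)=g_{T,\bmu}(x)\prod_{k=1}^K\{1-\psi(T(x-\mu_k))\}.
\]
The first function is a smoothed loss. The second also vanishes at the centers. It is a band-limited relative of the polynomial $\prod_k(x-\mu_k)^2$ used in the method of moments \citep{lindsay,wuyang}. Write $\bar g_T(\bmu)$ and $\bar f_T(\bmu)$ for their averages over the $a_j$, and let
\[
\Omega_T(x)=x+x^{1/K}T^{-2(1-1/K)}.
\]

\begin{proposition}\label{prop:smooth}
For all $T\ge1$ and all $\bmu$:
\begin{enumerate}
\item[(a)] $\max\{h,\ R(\bmu)/2-v\}\le\bar g_T(\bmu)\le R(\bmu)+v/T^2$;
\item[(b)] $\bar f_T(\bmu)\le CR(\bmu)$ and $R(\bmu)\le C\,\Omega_T(\bar f_T(\bmu))$.
\end{enumerate}
\end{proposition}

Part (a) shows that smoothing at scale $1/T$ changes the \emph{minimum} of the loss by only $O(T^{-2})$, although the loss has kinks. The reason is that shifting all the points is the same as shifting the centers. Part (b) gives more information when $h$ is below $T^{-2}$.

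\subsubsection{Unbiased estimation and inversion}

Suppose that we observe $w_j=a_j+z_j$ with independent $z_j\sim N(0,\bI_r)$. Let $\kappa_T$ be the deconvolution kernel \citep{fan} defined by $\mathcal F\kappa_T(\omega)=e^{\norm{\omega}^2/2}\,\mbE e^{-i\langle\omega,\xi\rangle/T}$. With $D_{T,\bmu}=g_{T,\bmu}-f_{T,\bmu}$, set
\begin{align*}
S_T(\bmu)&=\frac1m\sum_{j}\int\rho_{\bmu}(w_j+u)^2\kappa_T(u)\,du,\\
Q_T(\bmu)&=S_T(\bmu)-\frac1m\sum_j\frac1{(2\pi)^r}\int\mathcal FD_{T,\bmu}(\omega)\,e^{\norm{\omega}^2/2+i\langle\omega,w_j\rangle}\,d\omega .
\end{align*}
Lemma \ref{lem:dev} shows that these are well defined and unbiased for $\bar g_T(\bmu)$ and $\bar f_T(\bmu)$. Let $S_T$ and $Q_T$ be their infima over $\bmu$. Put
\[
b=r(K+1)^2+1,\qquad \varepsilon_T=Ae^{bT^2}/\sqrt m,\qquad \mathcal T=\{1\}\cup\{T\in\mathbb N:e^{bT^2}\le m^{1/4}\}.
\]
Let $\mathcal C$ be the set of $x\ge0$ such that, for every $T\in\mathcal T$,
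\begin{equation}\label{eq:C}
|S_T-x|\le v/T^2+A_1\varepsilon_T\sqrt{1+x}\qquad\text{and}\qquad x\le A_2\,\Omega_T(Q_T^++\varepsilon_T).
\end{equation}
Here $A_1=\sqrt{2+2v}$. The constants $A$, $A_2$ and $A_3$ (used below) depend only on $K,r,\alpha$ and are fixed in Appendix \ref{app:upper}.

To reduce the regression to $\mbR^r$, let $\bP_J$ be the projection onto the span of the columns of $\bX$ indexed by $J$. Let $\mathcal P$ be the set of orthogonal projections of rank at most $r$ whose range lies in that of some $\bP_J$ with $|J|=s$. Algorithm \ref{alg} gives the full procedure.

\begin{algorithm}[ht]
\caption{Confidence Interval for the Dispersion}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $\bY$, $\bX$, $K$, $r$, $s$ and $\alpha$.
\State (a) Draw an independent copy $\bW$ of $\bE$. Set $\bY_1=(\bY+\bW)/\sqrt2$ and $\bY_2=(\bY-\bW)/\sqrt2$.
\State (b) Let $\widehat\bP$ maximize ${\rm trace}\{\bP(\bY_1\bY_1\trans-m\bI)\}$ over $\mathcal P$.
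\State (c) Let $w_j$ hold the coordinates of column $j$ of $\widehat\bP\bY_2$ in an orthonormal basis of the range of $\widehat\bP$, padded to length $r$ with fresh $N(0,1)$ variables.
\State (d) Form $\mathcal C$ from \eqref{eq:C}.
\State \textbf{Output}: $\widehat I=[\,2\inf\mathcal C,\ 2\sup\mathcal C+A_3\sqrt{d/m}\,]$, or $\{0\}$ if $\mathcal C$ is empty.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Justifications}\label{sec:theory}

Our rate is $\Lambda(\delta)=\lambda_m(\delta)+\sqrt{(d+\delta)/m}$, where
\[
\lambda_m(\delta)=\begin{cases}
m^{-1/(2K)},&0\le\delta\le m^{-1/2},\\[2pt]
\delta^{1/K}\{\log(em\delta^2)\}^{-(1-1/K)},&m^{-1/2}<\delta\le1/\log m,\\[2pt]
1/\log(e+m/\delta),&\delta>1/\log m .
\end{cases}
\]

\subsection{Technical conditions}

\begin{condition}\label{c1}
$d\le m$, and $m$ exceeds a constant that depends only on $K,r,\alpha$.
\end{condition}

\begin{condition}\label{c2}
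The columns of $\bX$ are nonzero and orthogonal, or $s=p={\rm rank}(\bX)$.
\end{condition}

Condition \ref{c1} describes the setting of many responses, and it allows $p\gg n$. Condition \ref{c2} is used only to get the factor $\log(ep/s)$ in the lower bound.

\subsection{A fixed number of groups}

\begin{theorem}\label{thm:1}
Fix $K\ge2$ and $r\ge1$, and assume Condition \ref{c1}.
\begin{enumerate}
\item[(a)] For every $\bX$ and every $\bB\in\mbB_{rs}$, with probability at least $1-\alpha$ we have $H\in\widehat I$ and $|\widehat I|\le C\Lambda(\delta)$ for all $\delta\ge H$.
\item[(b)] Assume also Condition \ref{c2}. For every $\delta\ge0$ and every honest $I$, there is a $\bB\in\mbB_{1s}$ with $H\le\delta$ such that $\mbP_{\bB}\{|I|\ge c\Lambda(\delta)\}\ge2/3$. For any design of rank at least $s$, the same holds with $d$ replaced by $s$.
\end{enumerate}
Hence, under both conditions, $\Lambda^*(\delta)\asymp\Lambda(\delta)$ for all $\delta\ge0$.
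\end{theorem}

\begin{corollary}\label{cor}
Assume Conditions \ref{c1} and \ref{c2}.
\begin{enumerate}
\item[(a)] Let $0\le\delta\le1/\log m$. There is a test of $H\le\delta$ against $H\ge C\Lambda(\delta)$ with both errors at most $\alpha$. Against $H\ge c\Lambda(\delta)$, the two worst-case errors of any test sum to at least $0.9$.
\item[(b)] Let $\delta\ge1$. If $H\le\delta$, the midpoint of $\widehat I$ is within $C\Lambda(\delta)$ of $H$ with probability at least $1-\alpha$. Every estimator errs by $c\Lambda(\delta)$ or more, with probability at least $2/5$, at some $\bB$ with $H\le\delta$.
\end{enumerate}
\end{corollary}

At $\delta=0$, the hypothesis of exactly $K$ groups can be tested at separation $m^{-1/(2K)}+\sqrt{d/m}$. These exponents agree with those of \citet{gassiat} for separated finite mixtures, but here the alternative is an arbitrary configuration. The rest of the curve has no counterpart for exact groups. It shows that the polynomial rate is fragile. A tolerance $\delta>m^{-1/2}$ hides a dispersion of about $\delta^{1/K}$, because a few stray responses can cancel the high moments of an additional group. An honest upper bound within a constant factor of $\delta$ is possible only when $\delta$ is at least of order $1/\log m$.

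When $\delta\ge1$ and $d+\delta\le m^{1-\epsilon}$, the minimax estimation error is of order $1/\log m$. For $\bX\trans\bX=n\bI$, this is an error of order $\sigma^2m/(n\log m)$ in $\gamma$. The rate is faster than the rate $(\log m)^{-1/2}$ for the average absolute value of normal means \citep{cailow}, and for the mixing measure in Wasserstein distance \citep{dedecker}. The lower bound $\lambda_m$ is proved with a single nonzero row, so neither sparsity nor low rank removes it.

\subsection{A growing number of groups}

\begin{theorem}\label{thm:2}
Let $K\le r\le s$.
\begin{enumerate}
\item[(a)] Fix $0<\beta<1/3$ and put $\eta=(1-3\beta)/4$. Suppose that ${\rm rank}(\bX)\ge K$, $sd\le m$ and $\log m\le K^\beta$. Then, for $m$ large enough,
\[
\Lambda^*(\delta)\asymp\log K\qquad\text{for all }K^{-\eta/2}\le\delta\le\log K .
\]
Moreover, the two worst-case errors of any test of $H\le K^{-\eta/2}$ against $H\ge(\eta/16)\log K$ sum to at least $0.9$.
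\item[(b)] If $r\le c\log m$ and $\max(d,\delta)\le\sqrt m$, then $\Lambda^*(\delta)\le Cr^2/\log m$ for $m$ large enough.
\end{enumerate}
In this theorem the constants, including the threshold on $m$, depend only on $\alpha$ and $\beta$.
\end{theorem}

The quantity $\log K$ is the cost per response of searching over the $K^m$ partitions, and the upper bound in (a) comes from the uncorrected $K$-means statistic. Thus no bias correction improves on its order, even with exponentially many responses. For example, take $r=s=p=K$ and $m\ge K^2$. Determining a bounded dispersion to within $1/10$ is impossible when $m\le\exp(K^\beta)$, for any fixed $\beta<1/3$ and large $K$. It is possible when $m\ge\exp(CK^2)$.

\section{Discussion}\label{sec:disc}

The dispersion that governs homogeneity pursuit can be learned from data, but slowly. With few groups its resolution is $1/\log m$, and with many groups it is $\log K$. A good fit of a $K$-group model is therefore weak evidence that the groups are tight on the scale of the noise.

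Several questions remain. We treat Gaussian responses with known variance, and we have not covered the other generalized linear models of \citet{dong}. Theorem \ref{thm:1} is a statement about rates: its constants are not optimized, and we make no claim about the running time of Algorithm \ref{alg}. For nonorthogonal sparse designs, our bounds on the term $\sqrt{d/m}$ differ by a factor $\sqrt{\log(ep/s)}$. Finally, Theorem \ref{thm:2} places the critical value of $\log m$ between $K^{1/3-o(1)}$ and $K^2$, and the exact power is open.

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:1}}\label{app:upper}

We use two standard facts.

\smallskip
\noindent(F1) If ${\bf G}$ is a $k\times m$ standard Gaussian matrix, then $\norm{{\bf G}{\bf G}\trans-m\bI}_{\rm op}\le C\{\sqrt{m(k+x)}+k+x\}$ with probability at least $1-2e^{-x}$, for an absolute $C$ \citep[Theorem 4.6.1]{vershynin}. The case $k=1$ gives chi-square tails.

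\smallskip
\noindent(F2) Let $\mathcal G$ be a VC-subgraph class of index $V$ on $\{1,\dots,m\}$ with envelope $F$, and let $\epsilon_j$ be independent random signs. Then $\mbE\sup_{q\in\mathcal G}|\sum_j\epsilon_jq(j)|\le C\{V\sum_jF(j)^2\}^{1/2}$ for an absolute $C$ \citep[Theorem 2.6.7 and Corollary 2.2.8]{vdv}.

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
(a) We have $\rho_{\bmu}(x+y)=\rho_{\bmu-y}(x)$, where $\bmu-y$ shifts every center. Hence $\bar g_T(\bmu)=\mbE R(\bmu-\xi/T)\ge h$. Using the center nearest to $x$ and $\mbE\xi=0$ gives the upper bound below, and the $1$-Lipschitz property of $\rho_{\bmu}$ gives the lower bound:
\begin{equation}\label{eq:g}
\rho_{\bmu}(x)^2/2-v/T^2\le g_{T,\bmu}(x)\le\rho_{\bmu}(x)^2+v/T^2 .
\end{equation}
Averaging over the $a_j$ completes (a).

(b) Put $t=T^2\rho_{\bmu}(x)^2$. Since $\xi$ has a density, $T^2g_{T,\bmu}(x)\ge\inf_{\bmu'}\mbE\rho_{\bmu'}(\xi)^2>0$. With \eqref{eq:g}, this gives $T^2g_{T,\bmu}(x)\asymp1+t$. Each factor $1-\psi(T(x-\mu_k))$ lies in $[c\min(1,t),1]$, and the factor of the nearest center is at most $C\min(1,t)$. Therefore
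\[
c(1+t)\min(1,t)^K\le T^2f_{T,\bmu}(x)\le Ct .
\]
So $f_{T,\bmu}\le C\rho_{\bmu}^2$ and $\rho_{\bmu}^2\le C\Omega_T(f_{T,\bmu})$. Average these, using the concavity of $\Omega_T$.
\end{proof}

\begin{lemma}\label{lem:dev}
For a suitable $A$, with probability at least $1-\alpha/2$, for all integers $T\ge1$ and all $\bmu$,
\[
\max\{|S_T(\bmu)-\bar g_T(\bmu)|,\ |Q_T(\bmu)-\bar f_T(\bmu)|\}\le\varepsilon_T\sqrt{1+R(\bmu)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an envelope.} We use the sensitivity bound of \citet{langberg}. Take optimal centers $\bmu^*$ with groups $G_k$, and let $e_j=\rho_{\bmu^*}(a_j)$. For any $\bmu$ and any nonempty $G_k$,
\[
\rho_{\bmu}(\mu_k^*)^2\le\frac2{|G_k|}\sum_{i\in G_k}\{\rho_{\bmu}(a_i)^2+e_i^2\}\le\frac{4mR(\bmu)}{|G_k|}.
\]
For $j\in G_k$ it follows that $\rho_{\bmu}(a_j)^2\le s_j^2\{1+R(\bmu)\}$, where $s_j^2=2e_j^2/(1+h)+8m/|G_k|$. These numbers do not depend on $\bmu$, and $m^{-1}\sum_js_j^2\le2+8K$.

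\emph{Step 2: a fixed shift.} Fix $u\in\mbR^r$, let $z_j'$ be independent copies of $z_j$, and put
\[
q_{\bmu}(j)=\frac{\rho_{\bmu}(a_j+z_j+u)^2-\rho_{\bmu}(a_j+z_j'+u)^2}{\sqrt{1+R(\bmu)}}.
\]
By Step 1, this class has the envelope $F(j)=\norm{z_j-z_j'}(2s_j+2\norm{u}+\norm{z_j}+\norm{z_j'})$. Each $q_{\bmu}$ is the restriction to $m$ points of a function $\max_l\min_k\{p_k(x)-p_l(x')\}$, where the $p_k$ lie in the span of $1,x_1,\dots,x_r,\norm{x}^2$. Its subgraph is a fixed Boolean combination of $K^2$ positivity sets from a vector space of dimension at most $2r+5$. By Sauer's lemma, the VC index is at most a fixed power of $2Kr$. Symmetrization and (F2) give, for an absolute $C_0$,
\[
\mbE\sup_{\bmu}\frac{|m^{-1}\sum_j\{\rho_{\bmu}(w_j+u)^2-\mbE\rho_{\bmu}(w_j+u)^2\}|}{\sqrt{1+R(\bmu)}}\le\frac{(2Kr)^{C_0}(1+\norm{u})}{\sqrt m}.
\]

\emph{Step 3: the statistic $S_T$.} The kernel $\kappa_T$ is a Schwartz function, and its convolution with $N(0,\bI_r)$ is the law of $\xi/T$. Hence $\mbE S_T(\bmu)=\bar g_T(\bmu)$. It is a product of $r$ univariate kernels, each with a smooth Fourier transform supported in $[-T,T]$. Three integrations by parts bound each of them by an absolute multiple of $e^{T^2}(1+|u_i|)^{-3}$. Thus $\int(1+\norm{u})|\kappa_T(u)|du\le(C_1e^{T^2})^r$ for an absolute $C_1$. Integrating Step 2 gives
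\begin{equation}\label{eq:S}
\mbE\sup_{\bmu}\frac{|S_T(\bmu)-\bar g_T(\bmu)|}{\sqrt{1+R(\bmu)}}\le\frac{(2Kr)^{C_0}(C_1e^{T^2})^r}{\sqrt m}.
\end{equation}

\emph{Step 4: the statistic $Q_T$.} By \eqref{eq:g},
\[
0\le D_{T,\bmu}(x)\le\sum_k(\norm{x-\mu_k}^2+v)\,\psi(T(x-\mu_k)).
\]
So $|\mathcal FD_{T,\bmu}|\le C$ uniformly in $T$ and $\bmu$. The distributional Fourier transform of $g_{T,\bmu}$ is supported in $[-T,T]^r$. That of the Schwartz function $1-\prod_k\{1-\psi(T(\cdot-\mu_k))\}$ is supported in $[-KT,KT]^r$. Their product is $D_{T,\bmu}$, so $\mathcal FD_{T,\bmu}$ is supported in $U=[-(K+1)T,(K+1)T]^r$.

By Fourier inversion, $S_T(\bmu)-Q_T(\bmu)$ is unbiased for $\bar g_T(\bmu)-\bar f_T(\bmu)$. For every $\bmu$, its error is at most
\[
C\int_Ue^{\norm{\omega}^2/2}\Big|\frac1m\sum_j\big(e^{i\langle\omega,w_j\rangle}-\mbE e^{i\langle\omega,w_j\rangle}\big)\Big|\,d\omega .
\]
This bound does not involve $\bmu$, and its mean is at most $Ce^{(b-1)T^2}/\sqrt m$. Apply Markov's inequality to it and to \eqref{eq:S}, each at level $\alpha2^{-T-2}$, and sum over $T$.
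\end{proof}

\begin{lemma}\label{lem:sub}
If $d\le m$, then $\norm{(\bI-\widehat\bP)\bTheta}_F^2\le C_\alpha r\sqrt{md}$ with probability at least $1-\alpha/2$, where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Write $\bY_1=\bTheta_0+\bE_1$ with $\bTheta_0=\bTheta/\sqrt2$. Let the columns of $\bV$ be an orthonormal basis of the row space of $\bTheta$. There are at most $e^d$ sets of size $s$. By (F1) and a union bound, with probability at least $1-\alpha/2$,
\[
\max_{|J|=s}\norm{\bP_J(\bE_1\bE_1\trans-m\bI)\bP_J}_{\rm op}\le C\sqrt{md},\qquad
\max_{|J|=|J'|=s}\norm{\bP_{J\cup J'}\bE_1\bV}_F^2\le Crd,
\]
where $C$ depends only on $\alpha$. Let $\bP^*\in\mathcal P$ project onto the column space of $\bTheta$, and let $x=\norm{(\bI-\widehat\bP)\bTheta_0}_F$. Comparing the criterion at $\widehat\bP$ and at $\bP^*$ gives
\[
x^2\le2\langle(\widehat\bP-\bI)\bTheta_0,\bE_1\rangle+{\rm trace}\{(\widehat\bP-\bP^*)(\bE_1\bE_1\trans-m\bI)\}\le2x\sqrt{Crd}+2Cr\sqrt{md}.
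\]
Solving for $x$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(a)]
The matrices $\bY_1$ and $\bY_2$ are independent, with mean $\bTheta/\sqrt2$ and standard noise. Given $\bY_1$, we therefore have $w_j=a_j+z_j$ with $h=H(\widehat\bP\bTheta)/2$. We work on the events of Lemmas \ref{lem:dev} and \ref{lem:sub}. The cost of any partition splits over the range of $\widehat\bP$ and its complement. With $A_3=C_\alpha r$, this gives
\begin{equation}\label{eq:red}
2h\le H\le2h+A_3\sqrt{d/m}.
\end{equation}
By Condition \ref{c1}, $\varepsilon_T$ is smaller than any given constant for all $T\in\mathcal T$.

\emph{Coverage.} Evaluating at $\bmu^*$ gives
\[
S_T\le h+v/T^2+\varepsilon_T\sqrt{1+h},\qquad Q_T\le C(h+\varepsilon_T).
\]
By Proposition \ref{prop:smooth}(a), $S_T(\bmu)\ge\bar g_T(\bmu)-A_1\varepsilon_T\sqrt{1+\bar g_T(\bmu)}$. The right side increases in $\bar g_T(\bmu)$, which is at least $h$. Hence $S_T\ge h-A_1\varepsilon_T\sqrt{1+h}$.

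By Proposition \ref{prop:smooth}(b), $R(\bmu)\le C\{1+\bar f_T(\bmu)\}$. Thus $\bar f_T(\bmu)\le Q_T(\bmu)+C\varepsilon_T\{1+\bar f_T(\bmu)\}$, and so $\bar f_T(\bmu)\le2Q_T(\bmu)+2C\varepsilon_T$. Insert this in $h\le C\Omega_T(\bar f_T(\bmu))$ and take the infimum over $\bmu$. We get $h\le A_2\Omega_T(Q_T^++\varepsilon_T)$ for a suitable $A_2$. Therefore $h\in\mathcal C$, and $H\in\widehat I$ by \eqref{eq:red}.

\emph{Length.} Let $x\in\mathcal C$ and $T\in\mathcal T$. Since $\sqrt{1+x}\le\sqrt{1+h}+\sqrt{|x-h|}$, the constraints \eqref{eq:C} imply
\begin{equation}\label{eq:len}
|x-h|\le4v/T^2+5A_1\varepsilon_T\sqrt{1+h},\qquad x\le C\Omega_T(h+\varepsilon_T).
\end{equation}
For $0<y\le m$, let $T(y)$ be the largest positive integer with $e^{bT^2}\le y^{1/4}$, or $1$ if there is none. Then $T(y)\in\mathcal T$, $T(y)^2\asymp\log(e+y)$ and $\varepsilon_{T(y)}\le C(1+y^{1/4})/\sqrt m$. Let $\delta\ge H$, so that $h\le\delta$.

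If $\delta>1/\log m$, take $y=m/(1+\delta)$. The first bound in \eqref{eq:len} is at most $C\{1/\log(e+y)+y^{-1/2}\}\le C\Lambda(\delta)$.

Otherwise take $t=\max(\delta,m^{-1/2})$ and $y=mt^2$. Then $\varepsilon_{T(y)}\le Ct$. Since $t\log(emt^2)\le1$, the second bound is at most $C\Omega_{T(y)}(t)\le C\lambda_m(\delta)$.

In both cases $\mathcal C$ has diameter at most $C\Lambda(\delta)$, and the same holds for $\widehat I$.
\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:1}}\label{app:lower}

We use the method of two priors \citep{lepski,cailow}. Call priors $\Pi_0,\Pi_1$ on $\mbB_{rs}$ \emph{$(\delta,\tau)$-confusable} if two things hold. The induced laws of $\bY$ are within $0.01$ in total variation. Also, there are sets $\mathcal H_0\subset[0,\delta]$ and $\mathcal H_1$, at distance at least $\tau$, with $\Pi_i(H\in\mathcal H_i)\ge0.96$.

For such a pair, an honest $I$ meets $\mathcal H_1$ with probability at least $0.96-\alpha$ under $\Pi_1$, and hence at least $0.95-\alpha$ under $\Pi_0$. So under $\Pi_0$, the event that $H\in I\cap\mathcal H_0$ and $I$ meets $\mathcal H_1$ has probability at least $0.91-2\alpha>2/3$. Consequently,
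\begin{equation}\label{eq:conf}
\mbP_{\bB}(|I|\ge\tau)\ge2/3\quad\text{for some $\bB$ with }H\le\delta .
\end{equation}
To bound total variation we use $4\,{\rm TV}(P^{\otimes k},Q^{\otimes k})^2\le\{1+\chi^2(P\|Q)\}^k-1$.

The next lemma starts from two measures with matching low moments. It then cancels their remaining low-frequency difference by adding a small mass with a small second moment. For an integer $\ell\ge1$ and $0<\varepsilon\le1/\ell$, let $N\sim{\rm Bin}(2\ell,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $\varepsilon(N-\ell)$ given that $N$ is odd and even, respectively. They have $\ell$ and $\ell+1$ atoms in $[-1,1]$.

\begin{lemma}\label{lem:pair}
With constants depending only on $\ell$, we have $\chi^2(\nu_1*\phi\,\|\,\nu_0*\phi)\le C\varepsilon^{4\ell}$. If $T\ge1$ is real and $\varepsilon T\le c$, there are also probability measures $\pi_i=(1-w)\nu_i+\zeta_i$, with $\zeta_i\ge0$, such that $w\le C(\varepsilon T)^{2\ell}\le1/2$ and
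\[
\int x^2d\zeta_i\le C\varepsilon^{2\ell}T^{2\ell-2},\qquad
\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le C\varepsilon^{4\ell}e^{-T^2/144}.
\]
\end{lemma}

\begin{proof}
Convolution with $\nu_1-\nu_0$ is a finite difference of order $2\ell$. For smooth $F$,
\begin{equation}\label{eq:diff}
(\nu_1-\nu_0)*F(x)=2^{1-2\ell}\varepsilon^{2\ell}\,\mbE F^{(2\ell)}(x-\varepsilon V),
\end{equation}
where $V$ is a sum of $2\ell$ independent uniform variables on $[-1/2,1/2]$. We have $|\phi^{(2\ell)}(x)|\le Ce^{-0.45x^2}$ and $\nu_0*\phi(x)\ge ce^{-0.6x^2}$. The first claim follows by taking $F=\phi$.

Fix a real even Schwartz function $F_0$ with $0\le\mathcal FF_0\le1$ and $\mathcal FF_0=1$ on $[-1,1]$. Put
\[
q(x)=TF_0(Tx)e^{-4x^2},\qquad\zeta=(\nu_1-\nu_0)*q .
\]
By the Leibniz rule, $|q^{(2\ell)}(x)|\le CT^{2\ell+1}(1+T|x|)^{-4}$. So \eqref{eq:diff} gives $\int|\zeta|\le C(\varepsilon T)^{2\ell}$ and $\int x^2|\zeta|\le C\varepsilon^{2\ell}T^{2\ell-2}$. Since $\int\zeta=0$, its positive and negative parts have a common mass $w'$. Define
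\[
\pi_0=\frac{\nu_0+\zeta^+}{1+w'},\qquad\pi_1=\frac{\nu_1+(-\zeta)^+}{1+w'} .
\]
These have the stated form, and $(1+w')(\pi_1-\pi_0)*\phi=(\nu_1-\nu_0)*F$ with $F=\phi-\phi*q$.

We bound $F^{(2\ell)}$ in two ways. Let $Z,Z'$ be independent standard normal variables. Since $e^{-4x^2}=\mbE e^{i\sqrt8Zx}$, we have $0\le1-\mathcal Fq(\omega)\le\mbP(|\omega-\sqrt8Z|>T)$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
|F^{(2\ell)}(x)|\le C\,\mbE\big[Z'^{2\ell}\,1\{|Z'-\sqrt8Z|>T\}\big]\le Ce^{-T^2/36}.
\]
Also $0.45(x-y)^2+4y^2\ge0.4x^2$, so $|F^{(2\ell)}(x)|\le Ce^{-0.4x^2}$. Multiplying these bounds with exponents $1/4$ and $7/4$ gives $F^{(2\ell)}(x)^2\le Ce^{-T^2/144-0.7x^2}$. By \eqref{eq:diff} and $|\varepsilon V|\le1$,
\[
\{(\pi_1-\pi_0)*\phi(x)\}^2\le C\varepsilon^{4\ell}e^{-T^2/144-0.65x^2}.
\]
Divide by $\pi_0*\phi(x)\ge ce^{-0.6x^2}$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(b)]
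All priors have the form $\bTheta=ua\trans$, with $a\in\mbR^m$ and a unit vector $u$ in the span of $s$ columns of $\bX$. In (ii)--(iv), $u$ is a fixed normalized column. We repeatedly use the following observation. If $K+1$ sets are at mutual distances at least $2\varepsilon$ and each contains $cm$ of the $a_j$, then $H\ge c\varepsilon^2$. Indeed, one of the sets has no center at distance less than $\varepsilon$.

\smallskip
\noindent\textbf{(i) The term $\sqrt{d/m}$.} This is the sparse spiked alternative of \citet{berthet} and \citet{caimawu}. For an orthogonal design, take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ normalized columns. For any other design of rank at least $s$, let $M=1$ and take as blocks the vectors of an orthonormal basis of the span of $s$ independent columns. Form $u$ by choosing one vector uniformly from each block, attaching independent signs, summing, and dividing by $\sqrt s$.

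Put $d'=s\log(eM)$. Then $d/2\le d'\le d$ under Condition \ref{c2}. Let $\Pi_0$ be the point mass at $\bB=0$. Under $\Pi_1$, let the $a_j$ be i.i.d.\ $N(0,\tau)$ with $\tau=c_0\sqrt{d'/m}$. For an independent copy $(u',a')$,
\[
1+\chi^2=\mbE e^{\langle u,u'\rangle\langle a,a'\rangle}=\mbE(1-\tau^2\langle u,u'\rangle^2)^{-m/2}\le\mbE e^{c_0^2d'\langle u,u'\rangle^2}.
\]
For all real $y$,
\[
\log\{1+(\cosh y-1)/M\}\le2y^2/\log(eM).
\]
When $|y|\ge\frac12\log(eM)$, this holds because the left side is at most $|y|$. Otherwise it follows from $\cosh y-1\le y^2e^{|y|}/2$ and $\log(eM)\le2\sqrt{eM}/e$. Hence $\mbE e^{t\langle u,u'\rangle}\le e^{2t^2/d'}$ for all $t$, and so $1+\chi^2\le(1-8c_0^2)^{-1/2}$.

Apply the observation to the intervals $[3i\sqrt\tau,(3i+1)\sqrt\tau]$, $0\le i\le K$. It shows that $H\ge c\tau$ with probability at least $0.99$ under $\Pi_1$. For small $c_0$, the pair is $(0,c\sqrt{d'/m})$-confusable.

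\smallskip
\noindent\textbf{(ii) The term $\lambda_m(\delta)$ for $\delta\le\sqrt m$.} We use Lemma \ref{lem:pair} with $\ell=K$ and a small constant $c_0$.

If $\delta\le m^{-1/2}$, draw the $a_j$ i.i.d.\ from $\nu_0$ or $\nu_1$, with $\varepsilon^{2K}=c_0/\sqrt m$. Then $m\chi^2\le Cc_0^2$. We have $H=0$ under $\nu_0$, and $H\ge c\varepsilon^2$ with probability at least $0.99$ under $\nu_1$.

Otherwise let $t=\min(\delta,1/\log m)$, and draw from $\pi_0$ or $\pi_1$ with
\[
T^2=144\log(emt^2),\qquad\varepsilon^{2K}=c_0\,t\,T^{2-2K}.
\]
Then $(\varepsilon T)^{2K}\le144c_0$, so the lemma applies, and $m\chi^2\le Cc_0^2$. Under $\pi_1$, each of the $K+1$ atoms of $\nu_1$ has probability at least $4^{-K}$. So $H\ge c_1\varepsilon^2$ with probability at least $0.99$, where $c_1=4^{-K}/2$. Under $\pi_0$, taking the atoms of $\nu_0$ as centers gives
\[
\mbE H\le\int(2x^2+2K^2\varepsilon^2)\,d\zeta_0\le C\varepsilon^2(\varepsilon T)^{2K-2}=Cc_0t .
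\]
Since $K\ge2$, for small $c_0$ Markov's inequality gives $H\le\min(\delta,c_1\varepsilon^2/2)$ with probability at least $0.99$.

In both cases $\varepsilon^2\asymp\lambda_m(\delta)$, so the pair is $(\delta,c\lambda_m(\delta))$-confusable.

\smallskip
\noindent\textbf{(iii) The term $\lambda_m(\delta)$ for $\sqrt m<\delta\le m/k_0$.} Here $k_0$ is a large integer constant. We place $k=\lfloor m/\delta\rfloor\le\sqrt m$ responses on the boundary between two distant groups.

Use Lemma \ref{lem:pair} with $\ell=1$, $T^2=144\log k$ and $\varepsilon=c_0/T$. Both $\pi_i$ have second moment at most $C\varepsilon^2$. For small $c_0$, $k\chi^2\le Cc_0^4$ is small. Moreover $\mbE_{\pi_1}|x|\ge\varepsilon/2$, while the Cauchy--Schwarz inequality gives $\mbE_{\pi_0}|x|\le Cc_0\varepsilon\le\varepsilon/4$.

Let $c_1=c_0/(16K)$ and $\Delta=c_1m/(kT)$. Draw $a_1,\dots,a_k$ i.i.d.\ from $\pi_i$. Put the other coordinates at the $K$ sites $-\Delta,\Delta,3\Delta,\dots,(2K-3)\Delta$, with at least $N=m/(2K)\ge k$ at each site. Since $k/\Delta^2\to0$ and $k\ge k_0$, the inequalities of Markov and Chebyshev show that, with probability at least $0.96$,
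\[
\max_{j\le k}|a_j|\le\Delta,\qquad\sum_{j\le k}a_j^2\le Ck,\qquad\Big|\frac1k\sum_{j\le k}|a_j|-\mbE_{\pi_i}|x|\Big|\le\frac\varepsilon{16}.
\]
On this event, we claim that $U=\sum_{j\le k}(\Delta-|a_j|)^2$ satisfies
\begin{equation}\label{eq:U}
U-k^2\Delta^2/N\le mH\le U .
\end{equation}
The upper bound uses the sites as centers. For the lower bound, take any centers, and let $y$ be the largest distance from a site to its nearest center. If $y\ge\Delta$, the cost is at least $N\Delta^2\ge U$. If $y<\Delta$, distinct sites have distinct nearest centers, so every center is within $y$ of a site. The cost is then at least $Ny^2+U-2k\Delta y\ge U-k^2\Delta^2/N$. This proves \eqref{eq:U}.

Now expand $U$ and use $k\Delta/m=c_1/T$. On the events above, the values of $H$ under $\pi_0$ exceed those under $\pi_1$ by at least
\[
\frac{2c_1}T\cdot\frac\varepsilon8-\frac{2Kc_1^2}{T^2}-\frac{Ck}m\ge\frac{c_0c_1}{8T^2}-\frac C{\sqrt m}\ge c\lambda_m(\delta).
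\]
In both cases $H\le k\Delta^2/m\le\delta$. So the pair is $(\delta,c\lambda_m(\delta))$-confusable.

\smallskip
\noindent\textbf{(iv) The term $\sqrt{\delta/m}$ for $\delta\ge1$.} Spread the $a_j$ as evenly as possible over $\{0,\Delta,\dots,K\Delta\}$, with $\Delta$ chosen so that $H=\delta/4$. The observation shows that $\norm{a}^2\le Cm\delta$. Compare $a$ with $(1+t)a$, where $t=c_0/\sqrt{m\delta}$. The total variation distance is at most $t\norm{a}\le0.01$ for small $c_0$. The dispersions differ by at least $t\delta/2=c\sqrt{\delta/m}$.

\smallskip
If $\delta<1$, then $\sqrt{\delta/m}\le\sqrt{d'/m}$. If $\delta>m/k_0$, then $\lambda_m(\delta)\le\sqrt{k_0\delta/m}$. So for every $\delta$, one of the four pairs has a gap of at least $c\{\lambda_m(\delta)+\sqrt{(d'+\delta)/m}\}$. Now apply \eqref{eq:conf}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a), reject when $\sup\widehat I>\delta+C\Lambda(\delta)$, with $C$ as in Theorem \ref{thm:1}(a). In this range $\delta\le\lambda_m(\delta)$, which gives the stated separation. The lower bound follows from pairs (i) and (ii), in which $\mathcal H_1$ lies above $\mathcal H_0$.

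The upper bound in (b) is immediate. For the lower bound, note that for $\delta\ge1$ we may take $\mathcal H_1\subset[0,\delta]$ in all four pairs. In (i) and (ii), this follows from $H\le\norm{a}^2/m$ and Markov's inequality. Given an estimator, decide for the set $\mathcal H_i$ closer to it. The two error probabilities sum to at least $0.99$. So under one of the priors, with probability at least $0.45$, we have $H\le\delta$ and the estimator errs by at least half the gap.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}

In this appendix, constants depend only on $\alpha$ and $\beta$.

\begin{proof}[Lower bound in (a)]
Since $K\ge(\log m)^3$, we may assume that $K$ is large. Also $m\ge K^2$. Choose an orthonormal basis of the span of $K$ independent columns of $\bX$. Any configuration of $m$ points in $\mbR^K$ then corresponds to some $\bB\in\mbB_{rs}$.

\emph{Step 1: two laws on the integers.} We adapt the dual polynomial for the OR function \citep{spalek}. Let $t=\lceil\log m\rceil$, $M=\lceil K^\eta\rceil$ and $\mathcal X=\{0,1,2\}\cup\{Mi^2:1\le i\le t\}$. Note that $Mt^2\le K$. For $x\in\mathcal X$, define
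\[
w(x)=\frac{\prod_{i=1}^t(-Mi^2)}{\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')} .
\]
These are the weights of a divided difference, so $\sum_xw(x)q(x)=0$ for every polynomial $q$ of degree at most $t$. At $x=0,1,2$, they equal $1/2,-1,1/2$ times $\prod_i\{1-x/(Mi^2)\}^{-1}=1+O(1/M)$. At $x=Mi^2$,
\[
|w(x)|=\frac1{(x-1)(x-2)}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{(x-1)(x-2)}\cdot\frac{2(t!)^2}{(t-i)!\,(t+i)!}\le\frac C{x^2}.
\]
Hence $\sum_{x>2}x|w(x)|\le C/M$. Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of $w$. Their first $t$ moments agree, and
\[
\nu_1(2)\ge1/3,\qquad\nu_0(0)=0,\qquad\textstyle\sum_x(x-1)\nu_0(x)\le C/M .
\]

\emph{Step 2: the priors.} Put $a^2=\eta\log K$. Under $\Pi_i$, generate the columns independently as follows. Draw $N\sim\nu_i$, draw a uniform subset $J\subset\{1,\dots,K\}$ of size $N$, and set $\theta=a1_J$.

Under $\Pi_0$, take as centers the $K$ coordinate vectors multiplied by $a$. A column then costs $a^2(N-1)$, so $\mbE H\le Ca^2/M$. Thus $H\le K^{-\eta/2}$ with probability at least $0.99$.

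Under $\Pi_1$, at least $m/4$ columns have $N=2$, with probability at least $0.99$. The expected number of pairs of such columns with the same $J$ is at most $2m^2/K^2$. If some $K$ sets $J$ accounted for $m/8$ of these columns, convexity would give at least $m^2/(256K)$ such pairs. This has probability at most $512/K$. Each center is at distance less than $a/\sqrt2$ from at most one vector $a1_J$ with $|J|=2$. Hence, with probability at least $0.96$, every choice of centers leaves $m/8$ columns with cost at least $a^2/2$. So $H\ge a^2/16$.

\emph{Step 3: total variation.} Under $y\sim N(0,\bI_K)$, the variables $u_l=e^{ay_l-a^2/2}-1$ are independent and centered, with variance $e^{a^2}-1\le K^\eta$. The likelihood ratio of one column under $\Pi_i$ is
\[
L_i=\mbE_J\prod_{l\in J}(1+u_l)=\sum_{J'}p_{i,|J'|}\prod_{l\in J'}u_l,\qquad
p_{i,j}=\mbE_{\nu_i}\frac{N(N-1)\cdots(N-j+1)}{K(K-1)\cdots(K-j+1)} .
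\]
We have $p_{0,j}=p_{1,j}$ for $j\le t$, and $0\le p_{i,j}\le(Mt^2/K)^j$ for all $j$. By orthogonality,
\[
\mbE(L_1-L_0)^2\le\sum_{j>t}\binom KjK^{\eta j}\Big(\frac{Mt^2}K\Big)^{2j}\le\sum_{j>t}\Big(\frac{eK^\eta M^2t^3}K\Big)^j\le\sum_{j>t}(CK^{-\eta})^j\le m^{-4}.
\]
Here we used $t\le2K^\beta$ and $3\eta+3\beta-1=-\eta$. The laws of $\bY$ are therefore within $1/m$ in total variation. The pair is $(K^{-\eta/2},c\log K)$-confusable, with $\mathcal H_1=[a^2/16,\infty)$. This proves the claim on tests, and \eqref{eq:conf} gives $\Lambda^*(\delta)\ge c\log K$.
\end{proof}

\begin{proof}[Upper bound in (a)]
For $|J|=s$ and a partition $G$, let
\[
W_{JG}=m^{-1}\norm{\bP_J\bY(\bI-\bPi_G)}_F^2-{\rm rank}(\bP_J),\qquad H_{JG}=m^{-1}\norm{\bP_J\bTheta(\bI-\bPi_G)}_F^2 .
\]
By \eqref{eq:H}, $H=\min_G\max_JH_{JG}$. Define $\widehat H=\min_G\max_JW_{JG}$. We have
\[
m(W_{JG}-H_{JG})=2\langle\bP_J\bTheta(\bI-\bPi_G),\bE\rangle+\{\norm{\bP_J\bE}_F^2-m\,{\rm rank}(\bP_J)\}-\norm{\bP_J\bE\bPi_G}_F^2 .
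\]
There are at most $e^d$ sets $J$ and $K^m$ partitions. By Gaussian and chi-square tail bounds, with probability at least $1-\alpha$ the three terms are bounded in absolute value, for all $J$ and $G$, by
\[
C\sqrt{mH_{JG}(d+m\log K)},\qquad C(\sqrt{msd}+d),\qquad C(Ks+d+m\log K).
\]
Since $Ks\le sd\le m$, this gives $|W_{JG}-H_{JG}|\le H_{JG}/2+C\log K$, and hence $|\widehat H-H|\le H/2+C\log K$. The interval $[0,(2\widehat H+2C\log K)^+]$ is therefore honest, and on the same event its length is at most $3H+4C\log K$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $T=\lfloor\{\log m/(16r)\}^{1/2}\rfloor$. If $r\le c\log m$ for a small $c$, then $T^2\ge\log m/(64r)$ and $(C_1e^{T^2})^r\le m^{1/8}$. Define $\varepsilon$ by $A_1\varepsilon=m^{-1/3}$. Since $K\le r\le\log m$, \eqref{eq:S} and Markov's inequality give $|S_T(\bmu)-\bar g_T(\bmu)|\le\varepsilon\sqrt{1+R(\bmu)}$ for all $\bmu$, with probability at least $1-\alpha/2$.

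Run Algorithm \ref{alg} with only the first constraint in \eqref{eq:C}, for this $T$ and with $\varepsilon$ in place of $\varepsilon_T$. The arguments for that constraint, for \eqref{eq:red} and for the first bound in \eqref{eq:len} apply unchanged. So the interval is honest. When $H\le\delta$, with probability at least $1-\alpha$ its length is at most
\[
C\big(r/T^2+m^{-1/3}\sqrt{1+\delta}+r\sqrt{d/m}\big)\le Cr^2/\log m .\qedhere
\]
\end{proof}

\end{document}
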